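# Circulation Determines the Complexity of Bilevel Optimization with Inexact Hypergradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Stackelberg actor-critic algorithms follow an approximate hypergradient, obtained for example by the regularized Nyström method, and ordinary actor-critic drops the implicit gradient altogether. Their guarantees stop at an error floor, leaving open whether they can efficiently reach even their own equilibria. We answer this question with an exact threshold. Define the *circulation* of a hypergradient error as the most work per unit length that it does around a closed curve. Fix any bounded Lipschitz error that involves a fixed number of coordinates. At every accuracy above its circulation, the usual iteration finds an approximate equilibrium in a number of steps independent of the dimension $d$. At every accuracy below it, the randomized query complexity is $2^{\Theta(d)}$ and the problem is PPAD-hard, with smoothness constants independent of $d$. The query lower bound holds even when the equilibrium is unique and stable, and predicting the dynamics is PSPACE-hard. As a consequence, a linear critic with a *single parameter* separates the Nash and Stackelberg formulations of actor-critic exponentially, and every positive Nyström regularizer falls on the hard side.

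## 1 Introduction

In bilevel optimization (BLO), a leader chooses $\theta\in\mathbb R^d$ while anticipating the response $\omega\in\mathbb R^m$ of a follower. For an outer objective $f$ and an inner objective $g$ that is strongly convex in $\omega$, the problem is

$$\min_{\theta}\ \Phi(\theta)\doteq f(\theta,\omega^*(\theta))\qquad\text{s.t.}\qquad \omega^*(\theta)=\arg\min_\omega g(\theta,\omega). \tag{1}$$

Descent along the *hypergradient* $\nabla\Phi$ finds a point with $\|\nabla\Phi\|\le\epsilon$ in $O(\epsilon^{-2})$ steps, whatever the dimension [13, 18]. Each step requires an inverse Hessian vector product (IHVP), which practical algorithms regularize, truncate, or replace by a low-rank approximation [12, 15, 22]. These algorithms follow a field $G=\nabla\Phi+E$ with a systematic error $E$.

Such an algorithm cannot be expected to make $\nabla\Phi$ vanish. One might still hope that it makes $G$ vanish, and so settles at a perturbed equilibrium. The hope looks especially reasonable when $E$ is known and involves only two coordinates, since one could search over those two and optimize the others. We determine the accuracy down to which this hope is justified, for every such $E$.

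### 1.1 Actor-Critic Methods

In actor-critic (AC) reinforcement learning, $\theta$ parameterizes a policy $\pi_\theta$ and $\omega$ a value estimate $V_\omega$. Given a Markov decision process (MDP) with reward $r$ and discount $\gamma\in(0,1)$, the actor maximizes a bootstrapped return and the critic minimizes a squared error:

$$J(\theta,\omega)=\mathbb E\big[r(s_0,a_0)+\gamma V_\omega(s_1)\big],\qquad \mathcal L(\theta,\omega)=\tfrac12\,\mathbb E_{s\sim d^{\pi_\theta}}\big[(V^{\pi_\theta}(s)-V_\omega(s))^2\big]. \tag{2}$$

Here $d^{\pi_\theta}$ is the normalized discounted occupancy distribution. Simultaneous, two-timescale and nested gradient updates share the same fixed points, namely the first-order Nash equilibria of (2). Stackelberg AC [26, 28] instead solves (1) with $f=-J$ and $g=\mathcal L$.

Prakash, He, Goktas, Makar-Limanov and Greenwald [22] implement the Stackelberg approach with regularized Nyström hypergradients, in an algorithm called BLPO. Their convergence bound has an additive term proportional to the squared Nyström error. They also exhibit a toy MDP on which simultaneous updates cycle, while Stackelberg updates converge with or without regularization. This raises two questions. Is the Stackelberg formulation computationally easier than the Nash formulation? If so, does the advantage survive regularization?

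### 1.2 Contributions

The answers are yes and no, respectively. Both follow from a general theorem about the quantity

$$\operatorname{circ}(E)=\sup_{\zeta\text{ closed}}\ \frac{1}{\operatorname{length}(\zeta)}\oint_\zeta\langle E,d\zeta\rangle .$$

1. **An exact threshold** (Theorem 4.3). Finding $\theta$ with $\|G(\theta)\|\le\epsilon$ takes $O((\epsilon-\operatorname{circ}E)^{-2})$ steps if $\epsilon>\operatorname{circ}(E)$. If $\epsilon<\operatorname{circ}(E)$, it takes $2^{\Theta(d)}$ queries and is PPAD-hard. The lower bound holds for each individual error $E$.
2. **Stability does not help** (Theorem 4.4). The hard instances can have a unique equilibrium, which is stable. Predicting where the dynamics first come to approximate rest is PSPACE-hard. In infinite dimension, approximate equilibria can fail to exist below the same threshold (Corollary 4.5).
3. **A separation for actor-critic** (Theorem 5.1). On a six-state MDP with a one-parameter linear critic, approximate Stackelberg stationary points take a dimension-free number of queries. Nash equilibria and the fixed points of regularized Nyström updates take exponentially many.

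**Related Work on Inexact Gradients and Equilibrium Computation.** Error floors are standard in analyses of biased gradient descent [1] and of AC with a linear critic [9]. Bias correction can remove them in randomized BLO [27]. The role of non-gradient components is recognized in game dynamics [4] and in policy gradient methods [20]. Our circulation is closely related to Mañé's critical value for magnetic Lagrangians [10].

Exponential lower bounds for general vector fields go back to Hirsch, Papadimitriou and Vavasis [16]. Rubinstein [23] obtained hardness at constant Euclidean accuracy using error-correcting codes. Recent work proves PPAD-hardness for performative stability [2] and for min-max optimization [6], even with quadratic objectives [3, 8]. Min-max optimization also requires $2^{d^{\Omega(1)}}$ queries at inverse-polynomial accuracy [7]. In these constructions the non-gradient part of the field depends on the instance. Here it is prescribed in advance, is known to the algorithm, and may be two-dimensional.

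We borrow the hidden path with a forward and a backward lane from [16], and the encoding of edges by two blocks of codewords from [23]. Hidden paths have been embedded in exact gradient fields [11, 17], but the objective must then vary monotonically along the path, which forces exponentially small accuracy. Driving a dissipative system by a clock is an old idea in the study of physical and neural computation [5, 24]. What we add is a landscape that any field with nonzero circulation can drive, and that has no spurious equilibria anywhere in space.

## 2 Mathematical Preliminaries

**Notation.** Norms are Euclidean, and $u_+=\max(u,0)$. We write $\theta=(p,u)$ with $p\in\mathbb R^k$. A field $E$ on $\mathbb R^k$ is identified with the field $(E(p),0)$ on $\mathbb R^d$.

**Concepts.** We measure accuracy by the norm of the update direction, not by its square.

**Definition 2.1.** A point $\theta$ is an *$\epsilon$-rest point* of a field $G$ if $\|G(\theta)\|\le\epsilon$.

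**Definition 2.2.** The *circulation* $\operatorname{circ}(E)$ of a bounded continuous field $E$ is the supremum of $\oint_\zeta\langle E,d\zeta\rangle/\operatorname{length}(\zeta)$ over nonconstant closed Lipschitz curves $\zeta$.

Reversing a curve shows that $0\le\operatorname{circ}(E)\le\sup\|E\|$. Adding a gradient to $E$ does not change its circulation, and $\operatorname{circ}(E)=0$ exactly when $E$ is a gradient.

A *line instance* is a loopless directed graph on $\{0,1\}^n$ with in- and out-degrees at most one, in which the vertex $0$ has a successor and no predecessor. A *solution* is a vertex other than $0$ of total degree one. When circuits compute successors and predecessors, finding a solution is PPAD-complete [21]. Finding the end of the path that starts at $0$ is PSPACE-hard [14, 21].

We also use good codes [25]: there are binary linear codes with $n$ message bits and length $O(n)$ that can be encoded, and decoded from a constant fraction of errors, in polynomial time.

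## 3 BLO with Inexact Hypergradients

**Approximating the IHVP.** Put $H=\nabla^2_{\omega\omega}g$ and $b=\nabla_\omega f$, with all derivatives evaluated at $(\theta,\omega^*(\theta))$. Implicit differentiation gives $\nabla\Phi=\nabla_\theta f-\nabla^2_{\theta\omega}g\,H^{-1}b$.

An *IHVP rule* is a map $\hat v(H,b)$ such that $\hat v(H,\lambda b)=\lambda\hat v(H,b)$ for all real $\lambda$. For a randomized method we take its mean. Examples are the regularized Nyström rule $(\widehat H+\alpha I)^{-1}b$, where $\widehat H$ is the Nyström approximation of $H$, a truncated Neumann series, and a fixed number of conjugate gradient steps started at zero. The zero rule gives ordinary AC. A rule defines the field

$$G=\nabla_\theta f-\nabla^2_{\theta\omega}g\;\hat v(H,b)=\nabla\Phi+E,\qquad E=\nabla^2_{\theta\omega}g\,\big(H^{-1}b-\hat v(H,b)\big). \tag{3}$$

> **Algorithm 1** (BLO with inexact hypergradients)
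> Start at $\theta=0$. While $\|G(\theta)\|>\epsilon$, set $\theta\leftarrow\theta-\eta G(\theta)$.

**A planar error.** Our applications use the squashing map $\mu(p)=p/\sqrt{1+\|p\|^2}$ on $\mathbb R^2$, with components $\mu_1,\mu_2$.

**Lemma 3.1.** *The field $\mu_1\nabla\mu_2$ is bounded and Lipschitz, and its circulation is $1/4$.*

All proofs are in Appendix A.

## 4 Complexity of BLO with Inexact Hypergradients

**Assumption 4.1** (Fixed error). The field $E:\mathbb R^k\to\mathbb R^k$ is $L_E$-Lipschitz and satisfies $\|E\|\le M$.

**Assumption 4.2** (Smoothness and confinement). For some $L\ge1$, the gradient $\nabla\Phi$ is $L$-Lipschitz, $\|\nabla\Phi(0)\|\le L$, and $\langle\nabla\Phi(\theta),\theta\rangle\ge\|\theta\|^2-L$ for all $\theta$. We denote the class of such functions on $\mathbb R^d$ by $\mathcal F_d(L)$.

These assumptions give $\langle G(\theta),\theta\rangle>0$ whenever $\|\theta\|\ge\sqrt L+M+1$. By Brouwer's theorem, $G=\nabla\Phi+E$ has a zero in the ball of that radius. Algorithms know $E$, and a *query* at $\theta$ returns $\Phi(\theta)$ and $\nabla\Phi(\theta)$.

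**Theorem 4.3** (Circulation threshold). *Let $E$ satisfy Assumption 4.1, let $\epsilon_*=\operatorname{circ}(E)$, and let $\epsilon>0$.*

*(a) Suppose $\epsilon>\epsilon_*$. For all $d\ge k$ and $\Phi\in\mathcal F_d(L)$, Algorithm 1 with $\eta=\frac{\epsilon-\epsilon_*}{\epsilon(L+L_E)}$ reaches an $\epsilon$-rest point within*

$$\frac{(L+L_E)(3L+2M)^2}{(\epsilon-\epsilon_*)^2}\quad\text{steps.}$$

*(b) Suppose $\epsilon<\epsilon_*$. There is an $L$, depending only on $E$ and $\epsilon$, for which finding an $\epsilon$-rest point with probability at least $1/2$ has query complexity $2^{\Theta(d)}$ over $\mathcal F_d(L)$. If $\Phi$ and $\nabla\Phi$ are instead given by a polynomial-time evaluation procedure, the problem is PPAD-hard.*

Part (a) allows $k=d$. It lowers the usual error floor from the size of the error to its circulation. Part (b) shows that no choice of step sizes, momentum, timescales or restarts lowers it further in subexponential time.

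The difficulty does not come from the equilibria being unstable.

**Theorem 4.4** (Stability and prediction). *Let $0<\epsilon<\operatorname{circ}(E)$ and $B>L_E$. For some $L$ independent of $d$, the following hold in $\mathcal F_d(L)$.*

*(a) The lower bound $2^{\Omega(d)}$ holds on instances where $G$ has exactly one zero and $\nabla^2\Phi\succeq BI$ near it. In particular, this zero is exponentially stable for the flow $\dot\theta=-G(\theta)$.*

*(b) Given an evaluation procedure and an initial point whose trajectory reaches an $\epsilon$-rest point, it is PSPACE-hard to locate the first such point to within a constant distance. Reaching it can take time $2^{\Omega(d)}$.*

Let $\mathcal F_\infty$ be the set of functions on $\mathbb R^k\times\ell^2$ that satisfy Assumption 4.2 for some $L$. On this space the threshold governs existence.

**Corollary 4.5.** $\displaystyle\ \sup_{\Phi\in\mathcal F_\infty}\ \inf_\theta\ \|\nabla\Phi(\theta)+E(\theta)\|=\operatorname{circ}(E).$

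General Lipschitz maps in infinite dimension are known to lack approximate fixed points in some cases [19]. Corollary 4.5 shows that a planar perturbation of a gradient is enough.

Finally, every inexact rule produces circulation.

**Corollary 4.6** (Every inexact rule is hard). *Suppose an IHVP rule has residual $\varrho=\|H\hat v(H,b)-b\|>0$ for some $H\succ0$ and $b$. There is a fixed inner objective, quadratic in $\omega$ with Hessian $H$, such that every smooth $\Phi$ arises from some outer objective with error $E=\varrho\,\mu_1\nabla\mu_2$. On this family, Theorems 4.3 and 4.4 hold with threshold $\varrho/4$.*

## 5 Bilevel Policy Optimization

Consider the following MDP with six states. In the initial state the agent chooses $a\in\mathbb R^d$ and receives a reward $r(a)$. It moves to a state $(i,j)\in\{\pm1\}^2$, where $i$ and $j$ are independent with means $\mu_1(a_1,a_2)$ and $\mu_2(a_1,a_2)$. There it receives the reward $ij$, whatever it does, and moves to an absorbing state with zero reward.

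The actor plays $a=\theta$. The critic has one parameter: $V_\omega(i,j)=\omega i$, and $V_\omega=0$ on the other two states. Only $r$ is unknown. A query returns $r(a)$ and $\nabla r(a)$, so it is at least as informative as an episode.

**Theorem 5.1.** *In this MDP, the critic's Hessian is the constant $h=\gamma(1-\gamma)$, and $-\Phi$ is the true expected return. An IHVP rule with $\beta=h\,\hat v(h,1)$ has error $E=\gamma(1-\beta)\mu_1\nabla\mu_2$. As $r$ varies, Theorems 4.3 and 4.4 hold with threshold*

$$\epsilon_*=\frac{\gamma\,|1-\beta|}{4}.$$

| Actor update | $\beta$ | Threshold $\epsilon_*$ |
|---|---|---|
| No implicit gradient | $0$ | $\gamma/4$ |
| Nyström or conjugate gradient, regularizer $\alpha>0$ | $h/(h+\alpha)$ | $\gamma\alpha/(4(h+\alpha))$ |
| Neumann series, $N$ terms, unit step | $1-(1-h)^N$ | $\gamma(1-h)^N/4$ |
| Exact hypergradient | $1$ | $0$ |

Call $(\theta,\omega)$ an *$\epsilon$-Nash point* if $\|\nabla_\theta J\|\le\epsilon$ and $|\partial_\omega\mathcal L|\le\epsilon$.

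**Corollary 5.2** (Nash versus Stackelberg). *Let $\gamma=1/2$. There is an absolute constant $L$ such that, among these MDPs with $\Phi\in\mathcal F_d(L)$:*

1. *An $\epsilon$-stationary point of the Stackelberg objective can be found with $O(\epsilon^{-2})$ queries, for every $\epsilon\in(0,1]$.*
2. *Finding a $\frac1{25}$-Nash point is PPAD-hard and requires $2^{\Omega(d)}$ queries. The query bound holds even when the game has a unique first-order Nash equilibrium and it is a strict local equilibrium.*

**Remark 5.3** (Variants). A Gaussian policy $\mathcal N(\theta,\varsigma^2I)$ replaces $r,\mu_1,\mu_2$ by their Gaussian averages, which changes $G$ by $O(\varsigma\sqrt d)$. The hardness of finding rest points therefore persists when $\varsigma\sqrt d$ is a small constant.

The implicit gradient used in [22, Theorem 5.1] holds the occupancy distribution fixed. In our MDP that convention makes the mixed partial vanish, so it falls under the case $\beta=0$.

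**Remark 5.4** (Removing circulation). Sample a set of critic coordinates independently of $\theta$, restrict the critic to them, and add $\frac\alpha2\|\omega\|^2$ to its loss. The regularized inverse of the sampled Hessian block is then exact for the modified problem. The mean update is the gradient of an averaged objective, so its error has zero circulation, however large that error is. The obstruction comes from differentiating one critic while training another.

## 6 Conclusion

For each fixed hypergradient error, circulation separates the accuracies that can be reached at a dimension-free cost from those that require exponential search. In actor-critic, this gives the Stackelberg formulation an exponential advantage with a single critic parameter. Regularizing the IHVP preserves the advantage only above an explicit accuracy.

These are worst-case results. The hard rewards are smooth but specially constructed, and their smoothness constant grows as $\epsilon$ approaches the threshold. We have not decided the boundary case $\epsilon=\operatorname{circ}(E)$. It would also be useful to know how large the circulation of Nyström errors is on control benchmarks.

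## A Omitted Proofs

### A.1 Sketch

The upper bound is an energy balance. For the lower bound, we build a landscape on a register $x$ and a point $z$ in the plane. As $z$ makes one revolution, a moving well carries $x$ from the codeword of a vertex to that of its successor. The well has the same depth on every revolution, so an exponentially long path fits in a landscape of constant height.

All nearly critical points lie in two annuli of the $z$-plane, a *rim* and a *moat*. We tie $p$ to a closed curve along which $E$ does work, with opposite orientations on the two annuli. The error then turns $z$ backward on the rim and forward in the moat, and only the end of a path can stop it. A notch in the rim removes the rest point at the known source.

### A.2 Supporting Lemmas

In Sections A.2 and A.3, $s$ denotes an angle. Through Lemma A.1, $O(\cdot)$ hides absolute constants. We use two scalar functions:

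- The $C^2$ step $\lambda$ equals $6v^5-15v^4+10v^3$ for $v\in[0,1]$, equals $0$ to the left, and equals $1$ to the right.
- The well profile is $\chi(v)=1-(1-v)_+^2$ for $v\ge0$. It satisfies $\chi'=2\sqrt{1-\chi}$.

**The track.** Fix a line instance. Take a good code of length $n'=O(n)$ and scale its bits by a rational number of order $n'^{-1/2}$, with a sufficiently large constant factor. This gives vectors $c_v\in\mathbb R^{n'}$ with

$$c_0=0,\qquad \|c_v\|=O(1),\qquad \|c_v-c_{v'}\|\ge3\quad(v\ne v').$$

Rounding a vector within distance $1$ of $c_v$ corrupts only a small fraction of the bits. Hence $v$ can be decoded from such a vector in polynomial time.

To an edge $(v,v')$ associate the curve

$$\big(c_v+\lambda(s-2)(c_{v'}-c_v),\ \ c_v+\lambda(s-4)(c_{v'}-c_v)\big),\qquad s\in[0,2\pi].$$

It runs from $(c_v,c_v)$ to $(c_{v'},c_{v'})$ and is constant for $s$ within distance $1$ of either endpoint. Its second block is $c_v$ for $s\le4$, and its first block is $c_{v'}$ for $s\ge3$.

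For a maximal path with $\ell\ge1$ edges, concatenate these curves into $X(\sigma)$, $\sigma\in[0,2\pi\ell]$, and extend $X$ by constants to $(-1,2\pi\ell+1)$. Define the overshoot

$$\Delta(\sigma)=\min(\sigma,0)+(\sigma-2\pi\ell)_+.$$

We say that $\sigma$ *overshoots the source* of the path if $\Delta<0$, and *overshoots its sink* if $\Delta>0$. In either case $X'(\sigma)=0$. For a cycle with $\ell$ edges, let $\sigma\in\mathbb R/2\pi\ell\mathbb Z$ and $\Delta=0$. The *track* is the disjoint union of these parameter sets.

Distinct track points that are congruent modulo $2\pi$ have images under $X$ at distance at least $3$. Indeed, they lie either at distinct vertices or on distinct edges, and distinct edges have distinct heads and distinct tails.

Let $y=(x,s)\in\mathbb R^{2n'}\times\mathbb R/2\pi\mathbb Z$. Call a track point $\sigma\equiv s$ *active* at $y$ if

$$D\doteq\|x-X(\sigma)\|^2+\Delta(\sigma)^2<1.$$

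At most one track point is active. Put $q(y)=\chi(D)$ if there is one, and $q(y)=1$ otherwise. Since $\chi'(1)=0$ and $X',X''=O(1)$, the gradient of $q$ is $O(1)$ and $O(1)$-Lipschitz. Where $\sigma$ is active,

$$\nabla_xq=2\chi'(D)(x-X(\sigma)),\qquad \partial_sq=-\langle X'(\sigma),\nabla_xq\rangle+2\chi'(D)\Delta(\sigma). \tag{4}$$

To evaluate $q$ and $\nabla q$, decode the second block of $x$ if $s\in[0,4]$, and the first block if $s\in(4,2\pi)$. The neighbors of the decoded vertex determine $X$, $X'$ and $\Delta$ at the only candidate for an active point. Thus *an evaluation requires the neighbors of just one vertex*.

**The notch.** Represent $s$ in $(-\pi,\pi]$, and put

$$\|y\|^2=\|x\|^2+s^2,\qquad \nu(y)=\chi(\|y\|^2),\qquad \mathcal N=\{y:\|y\|<1\}.$$

Off $\mathcal N$ we have $\nu=1$ and $\nabla\nu=0$. On $\mathcal N$ the active point is at the start of the path from $0$, so

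$$q(y)=\chi\big(\|x\|^2+\min(s,0)^2\big)\qquad(y\in\mathcal N). \tag{5}$$

**The landscape.** Choose an absolute constant $R_0\ge1+\sup\|X\|$, and set

$$W(x)=(\|x\|-R_0)_+^2,\qquad \rho(x)=\chi\big(\|x\|^2/(4R_0^2)\big).$$

Then $\nabla(W+\rho)(x)$ is $x$ times a scalar that is bounded below by a positive constant. Define three radial profiles:

$$a_1(t)=\lambda(3-t),\qquad a_2(t)=B_2\,\lambda\!\left(\tfrac{t-1}{3}\right)\lambda\!\left(\tfrac{6-t}{2}\right),\qquad a_3(t)=B_3\,\lambda\!\left(\tfrac{t-2}{6}\right).$$

The profile $a_2$ increases on $[1,4]$, decreases on $[4,6]$, and vanishes elsewhere. Choose the constant $B_2$, and then $B_3$, so that

$$\begin{aligned}a_2&\ge1,& a_2'&\ge4+14\max|a_1'|&&\text{on }[2,3],\\ a_3&\ge1,& a_3'&\ge4+2\max|a_2'|&&\text{on }[3,7].\end{aligned} \tag{6}$$

For $\xi=(x,z)$ with $z=t(\cos s,\sin s)\in\mathbb R^2$ and $t\ge0$, define

$$\Psi(\xi)=-t+(t-6)_+^2+W(x)+a_1(t)\big(\rho(x)+t(1-\cos s)\big)+a_2(t)\nu(y)+a_3(t)q(y).$$

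For $t\le1$ this equals $W(x)+\rho(x)-z_1$, so polar coordinates cause no singularity. Hence $\nabla\Psi$ is $O(1)$-Lipschitz, and $\nabla\Psi(\xi)=2\xi+O(1)$.

**Lemma A.1** (Landscape). *There are absolute constants $\delta_0,C_0>0$ with the following property. If $\|\nabla\Psi(\xi)\|\le\delta\le\delta_0$, then some $\sigma$ is active, $D=O(\delta^2)$, and one of two cases holds.*

- *Rim: $t\in[3,4]$. Either $\partial_s\Psi\ge-C_0\|\nabla_x\Psi\|$, or $\sigma$ overshoots a source other than $0$.*
- *Moat: $t\in[6,7]$ and $t=\frac{13}2+O(\delta)$. Either $\partial_s\Psi\le C_0\|\nabla_x\Psi\|$, or $\sigma$ overshoots a sink.*

*Proof.* The radial derivative is

$$\partial_t\Psi=-1+2(t-6)_++a_1'\big(\rho+t(1-\cos s)\big)+a_1(1-\cos s)+a_2'\nu+a_3'q. \tag{7}$$

If $t\le1$ then $\partial_{z_1}\Psi=-1$, and if $t\ge7$ then $\partial_t\Psi\ge1$. So $1<t<7$. Writing $\nabla_y=(\nabla_x,\partial_s)$, we have $|\partial_t\Psi|\le\delta$ and $\|\nabla_y\Psi\|\le7\delta$.

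On $\mathcal N$, each of $W$, $\rho$, $1-\cos s$, $\nu$ and $q$ has an $x$-gradient that is a nonnegative multiple of $x$, and an $s$-derivative that is a nonnegative multiple of $s$. For $q$ this follows from (5). Their coefficients in $\Psi$ are nonnegative, so *these terms cannot cancel on $\mathcal N$*.

*Case $1<t\le2$.* Here $a_1=1$ and $a_3=0$. There is no cancellation on $\mathcal N$, and $\nabla\nu=0$ off it. In both regions, therefore, $\|x\|=O(\delta)$ and $\sin s=O(\delta)$. Equation (7) reads $\partial_t\Psi=-\cos s+a_2'\nu$. This is $-1+O(\delta^2)$ if $s$ is near $0$, and at least $1-O(\delta^2)$ if $s$ is near $\pm\pi$. Both are impossible.

*Case $2\le t\le3$.* If $\nu\ge\frac12$, then (6), (7) and the bound $\rho+t(1-\cos s)\le7$ give $\partial_t\Psi\ge1$. So $\nu<\frac12$ and $y\in\mathcal N$. Without cancellation,

$$7\delta\ge a_2\|\nabla\nu\|\ge4\sqrt{1-\nu}\,\|y\|\ge2\|y\|.$$

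Now (5) and (7) give $\partial_t\Psi=-1+O(\delta^2)$, which is impossible.

*Case $3\le t<7$.* Here $a_1=0$. If $q\ge\frac12$, then (6) and (7) give $\partial_t\Psi\ge1$. So $q<\frac12$, some $\sigma$ is active, and $W$ vanishes near $x$. Since $X'=0$ whenever $\Delta\ne0$, equation (4) gives

$$\|\nabla_yq\|\ge2\chi'(D)\sqrt D\ge2\sqrt D.$$

Both on and off $\mathcal N$, we have $\|\nabla_y\Psi\|\ge a_3\|\nabla_yq\|$ and $\|\nabla_x\Psi\|\ge a_3\|\nabla_xq\|$. The first inequality shows that $D$ and $q$ are $O(\delta^2)$. The second, together with (4) and an absolute bound $C_0\ge\sup\|X'\|$, gives

$$\big|\partial_s\Psi-a_2\,\partial_s\nu-2a_3\chi'(D)\Delta(\sigma)\big|\le C_0\|\nabla_x\Psi\|. \tag{8}$$

If $t\in[4,6]$, then $a_2'\le0$ and $\partial_t\Psi\le-1+O(\delta^2)$, which is impossible.

If $t\in[6,7)$, then $a_2=0$ and $\partial_t\Psi=2(t-\frac{13}2)+O(\delta^2)$. Also $\Delta\le0$ unless $\sigma$ overshoots a sink. So (8) gives the moat case.

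Finally, let $t\in[3,4]$. If $y\in\mathcal N$ and $s\le0$, then $\nu=q=O(\delta^2)$ by (5), so $\partial_t\Psi=-1+O(\delta^2)$, which is impossible. Two facts follow. First, $\partial_s\nu\ge0$. Second, $\sigma$ does not overshoot the source $0$, since that would give $s<0$ and $\|y\|^2=D<1$. Hence $\Delta\ge0$ unless $\sigma$ overshoots another source, and (8) gives the rim case. ∎

From now on fix $E$ and $0<\epsilon<\operatorname{circ}(E)$. Constants may depend on both, but never on $n$ or on the graph.

**Lemma A.2** (Loop). *There are $\kappa>0$ and trigonometric polynomials $\zeta:\mathbb R\to\mathbb R^k$ and $\psi:\mathbb R\to\mathbb R$ with rational coefficients such that*

$$\langle E(\zeta(s)),\zeta'(s)\rangle-\psi'(s)\ge\epsilon\|\zeta'(s)\|+\kappa\qquad\text{for all }s. \tag{9}$$

*Proof.* By Definition 2.2, some $2\pi$-periodic Lipschitz curve $\zeta$ makes the mean of $A=\langle E(\zeta),\zeta'\rangle-\epsilon\|\zeta'\|$ positive. Its Fejér means converge uniformly, and their derivatives converge in $L^1$. So we may take $\zeta$ to be a trigonometric polynomial, and then perturb its coefficients to be rational.

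Now $A$ is continuous. Call its mean $2\kappa$. Approximate $A-2\kappa$ uniformly to within $\kappa$ by a rational trigonometric polynomial of mean zero, and let $\psi$ be its antiderivative of mean zero. ∎

**The hard objective.** Define the compactly supported $C^2$ maps

$$\big(\Gamma(z),\tilde\psi(z)\big)=\lambda(t-2)\lambda(5-t)\,\big(\zeta(s),\psi(s)\big)+\lambda(t-5)\lambda(8-t)\,\big(\zeta(-s),\psi(-s)\big).$$

They equal $(\zeta(s),\psi(s))$ for $t\in[3,4]$, and $(\zeta(-s),\psi(-s))$ for $t\in[6,7]$. Let $Q(w)=\sqrt{1+\|w\|^2}-1$, and fix an integer $R\ge1+\max\|\Gamma\|$. For integers $\Lambda,K\ge1$ and $\theta=(p,u)$, put $\xi=(x,z)=\Lambda u$ and

$$\Phi(\theta)=K\Psi(\xi)+KQ\big(p-\Gamma(z)\big)-\tilde\psi(z)+(\|p\|-R)_+^2. \tag{10}$$

The gradient of $\Phi$ is Lipschitz and differs from $(2p,2K\Lambda^2u)$ by a bounded vector. Hence $\Phi\in\mathcal F_d(L)$ with $d=k+2n'+2$, where $L$ depends only on $E,\epsilon,\Lambda,K$. Larger dimensions are obtained by appending zeros to $X$.

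**Lemma A.3** (No spurious rest points). *For all sufficiently large constants $\Lambda$ and $K$, at every $\epsilon$-rest point of $G=\nabla\Phi+E$ some $\sigma$ is active, and one of the following holds:*

- *$t\in[3,4]$ and $\sigma$ overshoots a source other than $0$;*
- *$t=\frac{13}2+O(1/K)$ and $\sigma$ overshoots a sink.*

*Moreover, $\sqrt D$ and $\|p-\Gamma(z)\|$ are $O(1/K)$. In particular, $x$ decodes to a solution of the line instance.*

*Proof.* Put $w=p-\Gamma(z)$ and $\tau=K\nabla Q(w)$. Then $G=(G_p,\Lambda G_x,\Lambda G_z)$, where

$$\begin{aligned}G_p&=\tau+\nabla_p(\|p\|-R)_+^2+E(p),\\ G_x&=K\nabla_x\Psi,\\ G_z&=K\nabla_z\Psi-(\partial\Gamma/\partial z)^\top\tau-\nabla\tilde\psi.\end{aligned}$$

At an $\epsilon$-rest point, $\|G_p\|\le\epsilon$ and $\|(G_x,G_z)\|\le\epsilon/\Lambda$.

The vector $\tau$ is a nonnegative multiple of $w$, and $\langle p,w\rangle\ge0$ when $\|p\|\ge R$. Taking the inner product of $G_p$ with $w$ therefore gives $\|\tau\|\le\epsilon+M$. For large $K$, it follows that $\|w\|=O(1/K)$, that $\|p\|\le R$, and that

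$$-\tau=E(p)-G_p=E(\Gamma(z))-G_p+O(1/K). \tag{11}$$

The formulas for $G_x$ and $G_z$ now give $\|\nabla\Psi\|=O(1/K)$, so Lemma A.1 applies. Let $G_s=\langle G_z,(-z_2,z_1)\rangle$ be the angular component. It satisfies $|G_s|\le7\epsilon/\Lambda$.

Suppose we are on the rim and $\partial_s\Psi\ge-C_0\|\nabla_x\Psi\|$. By (11) and (9),

$$G_s=K\partial_s\Psi+\langle E(\zeta(s))-G_p,\zeta'(s)\rangle-\psi'(s)+O(1/K)\ \ge\ \kappa-\frac{C_0\epsilon}{\Lambda}-O(1/K).$$

Suppose instead that we are in the moat and $\partial_s\Psi\le C_0\|\nabla_x\Psi\|$. The orientation is reversed, so

$$G_s=K\partial_s\Psi-\langle E(\zeta(-s))-G_p,\zeta'(-s)\rangle+\psi'(-s)+O(1/K)\ \le\ -\kappa+\frac{C_0\epsilon}{\Lambda}+O(1/K).$$

Both bounds contradict $|G_s|\le7\epsilon/\Lambda$ once $\Lambda\ge2(C_0+7)\epsilon/\kappa$ and $K$ is large. Only the overshooting alternatives of Lemma A.1 remain. ∎

### A.3 Main Results

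**Proof of Theorem 4.3(a).** Put $L'=L+L_E$. Suppose the algorithm takes $T$ steps, tracing a polygon of length $S$ from $0$ to $\theta_T$. A step from $\theta$ has length $\eta\|G(\theta)\|>\eta\epsilon$. Along that step,

$$\int\langle G,d\theta\rangle\le-\eta\|G(\theta)\|^2\Big(1-\frac{\eta L'}2\Big)\le-\frac{\epsilon+\epsilon_*}{2}\,\eta\|G(\theta)\|.$$

Close the polygon with a straight segment and project it to $\mathbb R^k$. Definition 2.2, applied to the reversed curve, shows that the integral of $E$ along the original polygon is at least

$$-\epsilon_*(S+\|\theta_T\|)-M\|\theta_T\|\ \ge\ -\epsilon_*S-2M\|\theta_T\|.$$

Summing over the steps and using $G=\nabla\Phi+E$, we obtain

$$\frac{\epsilon-\epsilon_*}{2}\,S\le\Phi(0)-\Phi(\theta_T)+2M\|\theta_T\|.$$

By Assumption 4.2, the radial derivative of $\Phi$ at radius $v$ is at least $-2L$ for $v\le1$, and at least $v-L$ for $v\ge1$. It is thus always at least $v-3L$. So the right side is at most

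$$(3L+2M)\|\theta_T\|-\tfrac12\|\theta_T\|^2\le\tfrac12(3L+2M)^2.$$

Since $S\ge T\eta\epsilon=T(\epsilon-\epsilon_*)/L'$, the bound on $T$ follows. ∎

**Proof of Theorem 4.3(b).** Fix $\Lambda$ and $K$ as in Lemma A.3. Given the circuits of a line instance, the function (10) and its gradient can be evaluated to any requested precision in polynomial time. Every $\epsilon$-rest point decodes to a solution. This proves PPAD-hardness.

For the query lower bound, let the graph be a uniformly random Hamiltonian path starting at $0$, on $N=2^n$ vertices. Each query to $\Phi$ is simulated by asking for the neighbors of one vertex. A successful output decodes to the last vertex of the path, and we count this as one more query.

Suppose $j$ queries have missed the last vertex. The revealed edges partition the vertices into at least $N-2j$ directed fragments, counting singletons. Conditionally on the answers, the fragments not containing $0$ appear in uniformly random order. So the next query hits the last vertex with probability at most $1/(N-2j-1)$. A total of $N/8$ queries therefore succeeds with probability at most $1/6$. The same holds for randomized algorithms, by averaging over their coins. Since we may take $n=\Omega(d)$, this gives the lower bound $2^{\Omega(d)}$.

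For the upper bound, query an $\epsilon/(L+L_E)$-net of the ball of radius $\sqrt L+M+1$. It can be chosen with $2^{O(d)}$ points, and it contains an $\epsilon$-rest point because the ball contains a zero of $G$. ∎

**Proof of Theorem 4.4.** Fix $\Lambda$ as in Lemma A.3. We will choose a small constant $\delta$ and then a large $K$. Implied constants depend on neither.

Along the path from $0$, which has $\ell$ edges, use the coordinates

$$w=p-\zeta(-\sigma),\qquad \bar x=x-X(\sigma),\qquad \bar t=t-\tfrac{13}2,\qquad \sigma,$$

on the region where $\|w\|<1$, $|\bar t|<\frac12$ and $D=\|\bar x\|^2+\Delta(\sigma)^2<1$. Uniqueness of the active point makes this a chart. The chart and its inverse have bounded first and second derivatives. On it,

$$\Phi=KZ-\psi(-\sigma)+\text{const},\qquad Z=Q(w)+\bar t^{\,2}+a_3(t)\chi(D).$$

In particular, $G=K\nabla Z+O(1)$.

*(a)* The instances in the query lower bound consist of a single path. By Lemma A.3, every zero of $G$ lies in the chart and has $\Delta>0$, and $w,\bar x,\bar t,\Delta$ are all $O(1/K)$ there. Near such a point $Z$ is $C^2$. At the point, its gradient is $O(1/K)$ and its Hessian in chart coordinates is

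$$\operatorname{diag}(I,\ 4a_3I,\ 2,\ 4a_3)+O(1/K).$$

Returning to the coordinates $\theta$, we get $\nabla^2\Phi\succeq(\Omega(K)-O(1))I\succ BI$ for large $K$.

Since $B>L_E$, the field $G$ is strongly monotone near each zero. Each zero is thus isolated, exponentially stable, and of local degree $+1$. The field points outward on large spheres, so its total degree is $1$. Hence it has exactly one zero.

*(b)* Start the flow at $(w,\bar x,\bar t,\sigma)=0$, a point that does not depend on the graph. For small $\delta$, the set $\mathcal T=\{Z\le\delta^2\}$ is a compact subset of the chart.

We first show that the flow stays in $\mathcal T$. On $\mathcal T$, the chart vector $(w,\bar x,\bar t,\Delta)$ has norm $O(\delta)$. The derivative of $Z$ along this vector is

$$\langle\nabla Q(w),w\rangle+2\bar t^{\,2}+2a_3\chi'(D)D+a_3'\,\bar t\,\chi(D)\ \ge\ Z$$

for small $\delta$, because $Q$ is convex, $a_3\ge1$, and $2\chi'(D)D/\chi(D)\to2$ as $D\to0$. So $\|\nabla Z\|=\Omega(\delta)$ where $Z=\delta^2$. At such points,

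$$\dot Z=-K\|\nabla Z\|^2+O(\|\nabla Z\|)<0$$

for large $K$. Thus $\mathcal T$ is forward invariant.

Next we show that the flow reaches an $\epsilon$-rest point. Choose a smooth field $\tilde E$ with $\|\tilde E-E\|\le\epsilon/4$, write $\bar\zeta(\sigma)=\zeta(-\sigma)$, and define on the chart

$$\Theta=\int_0^\sigma\langle\tilde E(\bar\zeta(v)),\bar\zeta'(v)\rangle\,dv+\langle\tilde E(\bar\zeta(\sigma)),w\rangle.$$

Then $d\Theta=\langle\tilde E(\bar\zeta(\sigma)),dp\rangle+O(\|w\|)\,d\sigma$. On $\mathcal T$ this gives $\|\nabla\Theta-E\|\le\epsilon/4+O(\delta)\le\epsilon/2$. As long as $\|G\|>\epsilon$, the time derivative of $\Phi+\Theta$ is at most

$$-\|G\|\,(\|G\|-\epsilon/2)\le-\epsilon^2/2.$$

Since $\Phi+\Theta$ is bounded on $\mathcal T$, the flow reaches an $\epsilon$-rest point.

By Lemma A.3, this point overshoots the sink of the path from $0$. Any point within distance $1/(2\Lambda)$ of it decodes to that sink, which proves PSPACE-hardness. Finally, $|\dot\sigma|=O(K)$ on $\mathcal T$, and $\sigma$ must pass $2\pi\ell$. Taking $\ell=2^n-1$ gives the exponential time. ∎

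**Proof of Corollary 4.5.** The proof of Theorem 4.3(a) is valid in Hilbert space and gives the inequality $\le$. For the converse, let $0<\epsilon<\operatorname{circ}(E)$. Apply construction (10) to the infinite path $0\to1\to2\to\cdots$ with codewords $c_j=3(e_j-e_0)$, where $(e_j)$ is an orthonormal basis of $\ell^2$. The estimates in Lemmas A.1 and A.3 use only that $c_0=0$ and that the codewords are bounded and separated. This graph has no sink and no source other than $0$, so $G$ has no $\epsilon$-rest point. ∎

**Proof of Lemma 3.1.** The map $\mu$ and its first two derivatives are bounded, so the field is bounded and Lipschitz. Moreover,

$$\mu_1\nabla\mu_2-\tfrac12\nabla(\mu_1\mu_2)=\frac{(-p_2,p_1)}{2(1+\|p\|^2)}.$$

The right side has norm at most $1/4$. On the unit circle it is tangent and has norm exactly $1/4$. ∎

**Proof of Corollary 4.6.** Let $e=(H\hat v(H,b)-b)/\varrho$. With $\mu$ evaluated at $(\theta_1,\theta_2)$, set

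$$g=\tfrac12(\omega-\mu_2e)^\top H(\omega-\mu_2e),\qquad f=\Phi(\theta)+\mu_1\langle b,\omega-\mu_2e\rangle.$$

Then $\omega^*=\mu_2e$ and $f(\theta,\omega^*)=\Phi(\theta)$. Also $\nabla_\omega f=\mu_1b$ and $\nabla^2_{\theta\omega}g=-\nabla\mu_2\,e^\top H$. By (3) and the homogeneity of the rule,

$$E=\mu_1\nabla\mu_2\;e^\top\big(H\hat v(H,b)-b\big)=\varrho\,\mu_1\nabla\mu_2.$$

First-order queries to $f$ and to $\Phi$ simulate each other, and Lemma 3.1 gives the threshold. ∎

### A.4 Reinforcement Learning Proofs

**Proof of Theorem 5.1.** The four middle states have total occupancy $h=\gamma(1-\gamma)$ and true values $ij$. Therefore

$$J=r(\theta)+\gamma\omega\mu_1,\qquad \mathcal L=\tfrac h2(\omega^2-2\omega\mu_2)+(\text{terms independent of }\omega).$$

The critic's Hessian is $h$, its best response is $\omega^*=\mu_2$, and $\nabla^2_{\theta\omega}\mathcal L=-h\nabla\mu_2$. Hence $-\Phi=r+\gamma\mu_1\mu_2$. This is the true return, because $i$ and $j$ are independent. With $b=-\gamma\mu_1$, equation (3) gives

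$$E=-h\nabla\mu_2\cdot(-\gamma\mu_1)\,\frac{1-\beta}{h}=\gamma(1-\beta)\,\mu_1\nabla\mu_2.$$

By Lemma 3.1, its circulation is $\gamma|1-\beta|/4$. Every $\Phi$ is realized by the reward $r=-\Phi-\gamma\mu_1\mu_2$, and queries to $r$ and to $\Phi$ simulate each other. ∎

**Proof of Corollary 5.2.** The first claim is Theorem 4.3(a) with $E=0$.

For the second, take $\beta=0$, so that $G(\theta)=-\nabla_\theta J(\theta,\omega)$ at $\omega=\omega^*(\theta)$. Here $h=\frac14$ and $\epsilon_*=\frac18$. An $\epsilon$-Nash point satisfies $|\omega-\omega^*|\le4\epsilon$. Since $\|\nabla\mu_1\|\le1$,

$$\|G(\theta)\|\le\epsilon+\gamma\,|\omega-\omega^*|\le3\epsilon.$$

As $\frac3{25}<\frac18$, Theorem 4.3(b) applies.

First-order Nash equilibria correspond exactly to zeros of $G$. For $|\omega|\le1$, the matrix $-\nabla^2_{\theta\theta}J$ differs from $\nabla^2\Phi$ by a matrix whose norm is bounded by an absolute constant. Apply Theorem 4.4(a) with $B$ larger than both this constant and $L_E$. The equilibrium is then unique, the actor is at a strict local maximum of $J$, and the critic is at the unique minimum of $\mathcal L$. ∎
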